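# Learning Total Orders: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldman, Rivest and Schapire showed that a randomized polynomial prediction algorithm can learn a total order on $n$ elements against an adversary while making, with high probability, at most $n\lg n+o(n\lg n)$ mistakes. Their proof relies on an approximation scheme for counting the extensions of a partial order. We give a short proof whose only outside ingredient is Hoeffding's inequality. For every $0<\delta<1$, the algorithm runs in time polynomial in $n$ and $\lg(1/\delta)$, and with probability at least $1-\delta$ it makes at most $\lceil\lg n!\rceil$ mistakes. The degree of the polynomial is large.

## 1 Introduction

Suppose a learner is repeatedly shown two of $n$ items and must predict which comes first in an unknown ranking. The halving algorithm [2, 12] follows the majority of the rankings consistent with the answers so far, and makes at most $\lg n!$ mistakes. The difficulty is to find this majority, even approximately, in polynomial time.

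The main result of Goldman, Rivest and Schapire on total orders [6, Theorem 9] overcomes this difficulty. It gives an algorithm that runs in time polynomial in $n$ and $\lg(1/\delta)$ and, with probability at least $1-\delta$, makes at most $n\lg n+o(n\lg n)$ mistakes when an adversary selects the queries. That theorem is our subject; we do not treat their separate results on binary matrices.

Their proof is a reduction to approximate counting, for which they cite Dyer, Frieze and Kannan [5] and Matthews [13]. One can instead take a vote among nearly uniform random extensions of the known partial order. Such extensions can be generated by swapping adjacent elements, a method analyzed by Karzanov and Khachiyan [10], Bubley and Dyer [3], Wilson [19] and Huber [8]. Wang [18] has recently obtained a faster sampler using optimal transport. The simplest earlier route to the theorem that we know is a vote combined with the analysis in [3] or [8]. Alon, Moran and Moran [1] study a related model in which the learner proposes whole rankings, but they do not work out an efficient implementation.

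We also take a vote. To produce a voter, we place the items in $[0,1]$ and repeatedly move each one to a random position between its known predecessors and its known successors. This is the Gibbs sampler on Stanley's order polytope [17]. Caracciolo, Rinaldi and Sportiello [4] used it for exact sampling, driving several copies with the same random numbers, and Huber [9] analyzed it for certain partial orders of height two. Smith [16] used the same kind of coupling on the simplex, together with a bound keeping the stationary copy away from the boundary. For general convex bodies, polynomial convergence of the Gibbs sampler has been proved by conductance arguments [11, 14, 15].

Our contribution is the analysis in Lemma 1 and Theorem 1, which we have not found in earlier work. We enclose the difference between two copies of the process between two parabolas. Maxima and minima respect this enclosure, and averaging tightens it. The argument applies to every partial order and has no case analysis.

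## 2 Learning Scenario and Mistake Bounds

We use the model of [6]. The *target* is a total order $\prec$ on $\{1,\dots,n\}$, where $n\ge2$. An *instance* is a pair $(i,j)$, and it is positive if $i\prec j$. In each *trial* the learner is given an instance, predicts whether it is positive, and is then told the answer. A wrong prediction is a *mistake*. Each instance is presented once, so there are $n^2$ trials.

An *adversary* selects the target and the order of the instances. It knows the algorithm, has unlimited computing power, and may use everything that happened in earlier trials. It does not know the learner's future coin flips. Running times count bit operations, and $\lg$ is the logarithm to base 2.

At any point in the session, let $E$ be the set of pairs $(i,j)$ for which an answer has shown that $i\prec j$. Let $\mathcal V$ be the set of total orders consistent with $E$. This set always contains the target.

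## 3 The Halving Algorithm and Approximate Sampling

We first show how to draw a nearly uniform member of $\mathcal V$. We then use such samples to imitate the halving algorithm.

A point $x\in[0,1]^n$ with distinct coordinates *induces* the order in which $i$ precedes $j$ when $x_i<x_j$. This divides the cube into $n!$ cells, which are carried to one another by permuting coordinates. Up to a set of volume zero, the cells of the orders in $\mathcal V$ make up
$$K=\{x\in[0,1]^n : x_i\le x_j \text{ for all } (i,j)\in E\}.$$
So a uniform point of $K$ induces a uniform member of $\mathcal V$. Also, an event that is unaffected by permuting coordinates occupies the same fraction of every cell. It therefore has the same probability in $K$ as in the cube.

Give every point two fixed extra coordinates $x_0=0$ and $x_{n+1}=1$, and add the pairs $(0,v)$ and $(v,n+1)$ to $E$ for $1\le v\le n$. For such $v$, let
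$$L_v(x)=\max_{(i,v)\in E}x_i,\qquad R_v(x)=\min_{(v,j)\in E}x_j .$$
To *update* coordinate $v$ of $x\in K$ with *parameter* $u\in[0,1]$ is to set
$$x_v\leftarrow(1-u)L_v(x)+uR_v(x).$$
The result lies in $K$. A *sweep* updates $v=1,\dots,n$ in turn.

If $x$ is uniform in $K$, then given the other coordinates, $x_v$ is uniform in $[L_v(x),R_v(x)]$. Hence an update with an independent uniform parameter leaves $x$ uniform in $K$.

We now define the algorithm *SweepSample*. Its inputs are $E$ and a number $\gamma\le 1/(4n)$ that is a power of $1/2$. It starts at $(0,\dots,0)\in K$, chooses $t$ uniformly from $\{1,\dots,\gamma^{-4}\}$, performs $t$ sweeps, and outputs the resulting point. Each update uses an independent parameter, uniform among the multiples of $\gamma^6$ in $[0,1)$.

The analysis uses a potential. Let $h(z)=\gamma z(1-z)$, and for $x,y\in K$ define
$$\Phi=\max_{0\le v\le n+1}\bigl(|y_v-x_v|-h(x_v)\bigr).$$
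The terms for $v=0$ and $v=n+1$ are zero, so $0\le\Phi\le1$.

**Lemma 1** *Let $x,y\in K$ have potential $\Phi$, and update coordinate $v$ of both with the same parameter $u$. Put $l=L_v(x)$ and $r=R_v(x)$. Then the new values $x_v'$ and $y_v'$ satisfy*
$$|y_v'-x_v'|-h(x_v')\le\Phi-\gamma\,(x_v'-l)(r-x_v').$$
*In particular, the potential does not increase.*

**Proof:** For every $i$ we have
$$x_i-h(x_i)-\Phi\;\le\; y_i\;\le\; x_i+h(x_i)+\Phi .$$
The functions $z-h(z)$ and $z+h(z)$ are increasing on $[0,1]$, so they commute with maxima and minima. Take the maximum over all $i$ with $(i,v)\in E$, and the minimum over all $i$ with $(v,i)\in E$. This gives
$$|L_v(y)-l|\le\Phi+h(l),\qquad |R_v(y)-r|\le\Phi+h(r).$$
Averaging with weights $1-u$ and $u$, we obtain
$$|y_v'-x_v'|\le\Phi+(1-u)h(l)+uh(r)=\Phi+h(x_v')-\gamma u(1-u)(r-l)^2 .$$
Finally, $u(r-l)=x_v'-l$ and $(1-u)(r-l)=r-x_v'$. The other terms of the potential are unchanged. ∎

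**Theorem 1** *Suppose $\mathcal V$ is nonempty and $\gamma\le1/(4n)$ is a power of $1/2$. Then SweepSample runs in time polynomial in $n$ and $1/\gamma$. Its output can be coupled with a uniform member of $\mathcal V$ so that it induces that order with probability at least $1-3n^3\gamma$.*

**Proof:** There are at most $n\gamma^{-4}$ updates, and each lengthens the numbers by at most $6\lg(1/\gamma)$ bits. So exact arithmetic takes polynomial time.

For the analysis, let $x$ start uniformly in $K$, and let $y$ start at $(0,\dots,0)$. Run both for $\gamma^{-4}$ sweeps with the same parameters, drawn independently and uniformly from $[0,1]$. Then $x$ is uniform in $K$ at every step.

Call $x$ *spread* if any two of its $n+2$ coordinates differ by more than $\gamma$. This event is unaffected by permuting $x_1,\dots,x_n$, so we may compute its probability in the cube. It fails with probability at most
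$$\binom n2\cdot2\gamma+2n\gamma\le2n^2\gamma .$$
Call a sweep *good* if $x$ is spread after each of its $n$ updates. Any given sweep is good with probability at least $1-2n^3\gamma$.

In a good sweep, both $x_v'-l$ and $r-x_v'$ exceed $\gamma$ at every update. By Lemma 1, a good sweep that begins with potential $\Phi$ therefore ends with potential at most $\max(0,\Phi-\gamma^3)$. The potential starts at most 1 and never increases. Hence at most $\gamma^{-3}$ good sweeps end with positive potential.

Now choose $t$ uniformly from $\{1,\dots,\gamma^{-4}\}$, independently of everything else. Except with probability $2n^3\gamma+\gamma\le3n^3\gamma$, sweep $t$ is good and ends with $\Phi=0$. In that event, at the end of sweep $t$ the point $x$ is spread and
$$|y_v-x_v|\le h(x_v)\le\gamma/4\quad\text{for all }v.$$

The point $w$ computed by SweepSample evolves as $y$ does, except that each parameter is rounded down to a multiple of $\gamma^6$. Maxima, minima and weighted averages do not increase the largest coordinate error, so each update adds at most $\gamma^6$ to $\max_v|w_v-y_v|$. The total error is at most $n\gamma^2\le\gamma/4$.

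Thus, in the event above, every coordinate of the output is within $\gamma/2$ of the corresponding coordinate of the spread point $x$. The two points then induce the same order. Since $t$ was chosen independently, the order induced by $x$ after sweep $t$ is uniform in $\mathcal V$. ∎

### 3.1 Learning a Total Order

What remains is the standard approximate halving argument (compare [6, Theorems 7 and 8]), which we give in full. We use Hoeffding's inequality [7]: the average of $s$ independent $\{0,1\}$ variables with common mean $q$ differs from $q$ by more than $\epsilon$ with probability at most $2e^{-2s\epsilon^2}$.

We define the algorithm *SampleMajorityPredict* as follows. Let
$$\epsilon=\frac1{8n^2},\qquad s=\left\lceil\epsilon^{-2}\lg\frac{2n^2}{\delta}\right\rceil,$$
and let $\gamma$ be the largest power of $1/2$ with $3n^3\gamma\le\epsilon$. Given $(i,j)$ with $i\ne j$, the algorithm runs SweepSample $s$ times with fresh coin flips. It predicts $i\prec j$ if at least half of the outputs $w$ have $w_i<w_j$, and predicts $j\prec i$ otherwise. It always predicts, correctly, that $(i,i)$ is negative.

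**Theorem 2** *For all $n\ge2$ and $0<\delta<1$, SampleMajorityPredict runs in time polynomial in $n$ and $\lg(1/\delta)$. Against any adversary as in Section 2, with probability at least $1-\delta$ it makes at most $\lceil\lg n!\rceil\le n\lg n$ mistakes.*

**Proof:** The time bound follows from Theorem 1, since $24n^5\le1/\gamma<48n^5$.

Fix a trial, and condition on the history and on the instance $(i,j)$, where $i\neq j$. Let $p$ be the fraction of $\mathcal V$ in which $i$ precedes $j$. By Theorem 1, each output has $w_i<w_j$ with probability within $\epsilon$ of $p$. By Hoeffding's inequality, the observed fraction is within $2\epsilon$ of $p$, except with probability at most $\delta/n^2$. So with probability at least $1-\delta$ this holds in every such trial.

In that case every prediction agrees with at least a fraction $\frac12-2\epsilon$ of $\mathcal V$. Each mistake therefore multiplies $|\mathcal V|$ by at most $(1+4\epsilon)/2$. The target remains in $\mathcal V$, and the number $M$ of mistakes is at most $n^2$, so
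$$1\le n!\,2^{-M}(1+4\epsilon)^{n^2}\le n!\,2^{-M}e^{1/2}<n!\,2^{1-M}.$$
Hence $M<\lg n!+1$, that is, $M\le\lceil\lg n!\rceil$. This is at most $n\lg n$ because $n!\le n^n/2$. ∎

Theorem 2 contains Theorem 9 of [6], and its mistake bound does not depend on $\delta$. The sharper bound $\lceil\lg n!\rceil$ comes only from the choice of $\epsilon$, and the earlier samplers would give it as well.

### 3.2 Coordinate Updates vs Adjacent Swaps

Section 3.1 would be the same for any sampler, so the proofs to compare are those of convergence.

Bubley and Dyer [3] put a metric on the extensions, generated by weighted transpositions, and bound its diameter. They couple two extensions that differ by one transposition, with a special rule when the transposed elements are adjacent. They then check by cases which swaps are legal and how each changes the distance, and apply the path coupling theorem. Huber [8] constructs an auxiliary bounding chain and a coupling adapted to it. He verifies by cases that the bounds are preserved, and estimates the time until they determine the extension.

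Theorem 1 needs none of these constructions. The two copies simply share their random numbers. The partial order enters Lemma 1 only as the index sets of one maximum and one minimum, and the progress comes from one identity for a quadratic. Working in $[0,1]$ adds two short estimates, one for spread points and one for rounding.

The use of concavity has precedents. Bubley and Dyer choose the position of a swap with parabolic weights, and Wilson [19] weights positions by a sinusoid. Adding a small concave term to make an inequality strict is also a familiar device in proofs of maximum principles. Here the parabola is evaluated at the coordinates of the stationary copy. This is what lets it pass through the maxima and minima, whichever elements attain them.

## 4 Conclusions and Open Problems

We have given a short, self-contained proof that a randomized polynomial prediction algorithm learns a total order against an adversary with at most $\lceil\lg n!\rceil$ mistakes, with high probability. Table 1 compares the routes to this result.

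| Source of samples or counts | Main tools in the analysis |
|---|---|
| Dyer, Frieze and Kannan [5]; Karzanov and Khachiyan [10] | conductance and isoperimetry |
| Matthews [13] | coupling of a walk on part of the sphere |
| Bubley and Dyer [3]; Wilson [19] | path coupling in a transposition metric |
| Huber [8] | a bounding chain and its coupling |
| Wang [18] | entropy factorization by optimal transport |
| SweepSample | monotonicity and a quadratic identity |

*Table 1: Routes to the mistake bound for total orders.*

The short proof gives a poor time bound. With our parameters a sample takes $O(n^{20})$ sweeps, far more work than the samplers of [3, 8, 18] need. We therefore do not settle the question in [6] of finding a practical algorithm. It would be interesting to know how many sweeps are really needed, and whether a deterministic polynomial prediction algorithm can achieve $n\lg n+o(n\lg n)$ mistakes.
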